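# Dual Spectral Sparsity in an Unknown Transform Domain: The Polynomial-Time Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times d\times m$ tensor is $(s,r)$-dual sparse if some transform along its third mode leaves at most $s$ nonzero frequency slices, each of rank at most $r$. The minimax theory of this model assumes that the transform is known. We remove that assumption. For every fixed $r$, we give a polynomial-time estimator with risk $\tilde O(s(d\sqrt m+m))$ at unit noise, uniformly over all such tensors and all orthogonal transforms. It needs no condition on signal strength, incoherence, spectral gaps or identifiability, and it satisfies an oracle inequality with leading constant one. For $m\le d^2$, the rate is optimal among low-degree polynomials and, assuming the hardness of tensor PCA, among all polynomial-time estimators, up to subpolynomial factors. Without computational limits the rate is $\tilde\Theta(s(d+m))$. The estimator repeatedly shrinks its residual in a norm rebuilt from its current estimate. The main tool is a sum-of-squares certificate for low-rank matrices plus an arbitrary subspace, with no dependence on the angle between the two.

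## 1. Introduction

The tensor Singular Value Decomposition (t-SVD) treats a tensor as a list of matrices in a transform domain (Kernfeld et al., 2015). Wang et al. (2026) observed that, for many datasets, few of these matrices carry energy and each has low rank. They called this *dual spectral sparsity* and derived minimax rates for a given transform. A good transform is often unavailable, which has led to methods that learn it (Kong et al., 2021; Newman & Keegan, 2024). Wang et al. (2026, Appendix F) propose learning the transform jointly with the dual structure as future work.

**The Difficulty of an Unknown Transform.** For a fixed transform, the difference of two dual sparse tensors is again dual sparse. This is why the risk does not grow with the signal. When the transforms differ, two very large tensors can nearly cancel and leave a small residual with no comparable structure.

Existing efficient methods pay for this in one of two ways. Tucker methods pay for a core with $s\min(sr,d)^2$ entries, which can be the whole tensor. Relaxations of the tensor nuclear norm give bounds that grow with the signal norm.

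**Main Research Questions.**

**RQ1 (Modeling):** *What structure does the residual of an arbitrary estimate retain?*

**RQ2 (Theory):** *What does an unknown transform cost, statistically and computationally?*

**RQ3 (Algorithm):** *Can one efficient estimator attain the best tractable rate on the entire class?*

**Contributions.**

- **Residual Structure (RQ1).** A residual is a short combination of matrices that are low-rank modulo a *known* subspace. Their minors satisfy explicit linear equations (Section 3).
- **Matching Rates (RQ2).** We determine the statistical and polynomial-time rates for fixed $r$. We also prove a fast rate for noisy completion (Section 4).
- **Recentered Norms (RQ3).** The upper bounds are attained by $O(\log\log(dm))$ semidefinite programs of size $(dm)^{O(r)}$ (Section 5).

The table shows worst-case risks at unit noise, for fixed $r$ and $s\le m\le d^2$, without logarithms.

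| Setting | Risk | $s=m=d$ |
|---|---|---|
| Known transform (Wang et al., 2026) | $sd$ | $d^2$ |
| Unknown, unlimited computation | $s(d+m)$ | $d^2$ |
| Unknown, bounds through Tucker rank | at least $s\min(s,d)^2$ | $d^3$ |
| **Unknown, polynomial time (this paper)** | $sd\sqrt m$ | $d^{5/2}$ |

For $s=m=d$, returning the data has risk $d^3$. We know of no earlier polynomial-time estimator with worst-case risk $o(d^3)$, even for $r=1$. Related work and the longer proofs are in the appendix.

## 2. Notations and Preliminaries

**Notations.** Tensors lie in $\mathbb R^{d\times d\times m}$. Throughout, $1\le r\le d$ and
$$N=d^2m,\qquad \ell=\log(edm),\qquad t=r+1 .$$
The letters $c,C$ denote positive absolute constants. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{dist}$ is Frobenius distance.

For $v\in\mathbb R^m$, put $X(v)=\sum_kv_kX_{:,:,k}$. The *slice span* of $X$ is $\{X(v):v\in\mathbb R^m\}$, and its dimension is the mode-3 rank of $X$. The tensor $R\otimes v$ has frontal slices $v_kR$.

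**The t-SVD Framework.** Let $M$ be a matrix with $m$ independent columns and with rows $w_k$. The frequency slices of $X$ under $M$ are the matrices $X(w_k)$. Their largest rank is the tubal rank.

**Definition 2.1** (Pseudo-expectation). Let $R\in\mathbb R^{d\times d}$ and $v\in\mathbb R^m$ be indeterminates. A pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4t$ that maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of $\|R\|_F^2-1$ and of $\|v\|^2-1$.

These are semidefinite constraints of size $(dm)^{O(t)}$.

## 3. Modeling an Unknown Transform

This section addresses **RQ1**.

**Definition 3.1.** The class $\mathbf T^\circ(s,r)$ consists of the tensors that, under *some* orthogonal $M$, have at most $s$ nonzero frequency slices, each of rank at most $r$. The larger class $\mathbf T^\circ_\kappa(s,r)$ allows any $M$ of full column rank and condition number at most $\kappa$. It includes redundant frames.

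For a subspace $\mathcal H\subseteq\mathbb R^{d\times d}$, an *$\mathcal H$-atom* is a tensor $R\otimes v$ with
$$\|R\|_F=\|v\|=1,\qquad R\in\mathcal H+\{A:\operatorname{rank}A\le r\}.$$

**Lemma 3.2** (Residuals). *Let $L\in\mathbf T_\kappa^\circ(s,r)$. Let $H$ be any tensor whose slice span $\mathcal H$ has dimension at most $s$. Then $\Delta=L-H$ is a nonnegative combination of $\mathcal H$-atoms with total weight at most $2\kappa\sqrt s\,\|\Delta\|_F$.*

*Proof.* Let $M$ be a transform for $L$, let $S$ index its nonzero slices, and let $c_k$ be the columns of the pseudoinverse $M^+$. Then $\Delta=\sum_k\Delta(w_k)\otimes c_k$.

The terms with $k\in S$ are multiples of atoms. By Cauchy–Schwarz, their total weight is at most $\|M^+\|\sqrt s\,\|M\|\,\|\Delta\|_F$.

The other terms sum to a tensor of norm at most $\kappa\|\Delta\|_F$ whose slices lie in $\mathcal H$. The SVD of its mode-3 unfolding writes it with at most $s$ orthonormal atoms, of total weight at most $\kappa\sqrt s\,\|\Delta\|_F$. ∎

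*Remark 3.3.* The two summands of $R$ can be arbitrarily large, so they cannot be penalized separately. Let $x(z)=(1,z,\dots,z^h)$ and $\mathcal H=\operatorname{span}\{x(k\eta)x(k\eta)^\top:1\le k\le h\}$. Project $x(0)x(0)^\top$ onto $\mathcal H^\perp$ and normalize. By divided differences, as $\eta\to0$ the result approaches a multiple of the anti-diagonal identity, which has $h+1$ equal singular values.

**Equations for Atoms.** Label the factors of $(\mathbb R^d)^{\otimes2t}$ by *legs* $\Omega=\{1,\dots,t,1',\dots,t'\}$. For a permutation $\pi$ of $[t]$, define
$$R^\pi_{i_1\dots i_t,\,j_1\dots j_t}=\prod_{a=1}^tR_{i_aj_{\pi(a)}},\qquad \operatorname{Alt}(R)=\sum_\pi\operatorname{sgn}(\pi)R^\pi .$$
The entries of $\operatorname{Alt}(R)$ are $t\times t$ minors. Let $\mathcal H_{a,c}$ be the tensor product of $\mathcal H$, placed on legs $a$ and $c'$, with the full space on the other legs. Put
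$$\mathcal W=\sum_{a,c\in[t]}\mathcal H_{a,c},$$
and let $\Pi$ be the orthogonal projector onto $\mathcal W^\perp$.

**Lemma 3.4.** *Every $\mathcal H$-atom satisfies $\Pi\operatorname{Alt}(R)=0$.*

*Proof.* Write $R=A+A'$ with $\operatorname{rank}A\le r$ and $A'\in\mathcal H$. Every term in the expansion of $R^\pi-A^\pi$ has a factor $A'$, so it lies in $\mathcal W$. Also $\operatorname{Alt}(A)=0$. ∎

**Definition 3.5** (Recentered norm). A pseudo-expectation is *admissible* if $\tilde{\mathbb E}\|\Pi\operatorname{Alt}(R)\|^2\le N^{-t}$. The norm $\|\cdot\|_{\mathcal H}$ has unit ball
$$\{\tilde{\mathbb E}[R\otimes v]:\tilde{\mathbb E}\text{ admissible}\}.$$
Its dual norm is $\|\cdot\|_{\mathcal H}^*$.

This ball is compact, convex and symmetric. It contains every atom, and in particular every unit rank-one tensor.

## 4. Estimation under an Unknown Transform

This section addresses **RQ2**.

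**Challenges.** The class is an unbounded cone. Its members may have nearly dependent slices, many scales, and several valid transforms. A uniform guarantee therefore cannot rest on recovering the transform.

### 4.1. Gaussian Location Model

As in Wang et al. (2026), we observe $n$ copies of $L^*$, each with independent $\mathcal N(0,\sigma^2)$ noise in every entry. We identify the data with their mean.

**Theorem 4.1** (Oracle Inequality). *Given $s,r,\sigma$, there is a randomized estimator $\hat L$, computable in time $(dm)^{O(r)}$, such that for every tensor $L^*$ and every $\kappa\ge1$,*
$$\big(\mathbb E\|\hat L-L^*\|_F^2\big)^{1/2}\le\operatorname{dist}\big(L^*,\mathbf T_\kappa^\circ(s,r)\big)+C\kappa\,r^{7/2}\ell^2\sqrt{\frac{\sigma^2s(d\sqrt m+m)}{n}} .$$

### 4.2. Minimax Risk with and without Computational Limits

The lower bound for general algorithms uses the usual hardness conjecture for rank-one tensor PCA (Montanari & Richard, 2014; Hopkins et al., 2015), in rectangular form.

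**Hypothesis H.** Let $d\to\infty$ with $m\le d^2$, and fix $\varepsilon>0$. Let $Z$ be a standard Gaussian tensor of size $d\times d\times\lceil m/2\rceil$, and let $x,y,z$ be independent uniform unit vectors. If $\theta^2=(d\sqrt m)^{1-\varepsilon}$, then every randomized polynomial-time test between $Z$ and $\theta\,x\otimes y\otimes z+Z$ has total error probability above $1/2$ for all large $d$.

**Theorem 4.2** (Minimax Rates). *Let $1\le s\le m\le d^2$, and measure squared Frobenius risk in units of $\sigma^2/n$.*

**I.** *The minimax risk over $\mathbf T^\circ(s,r)$ lies between $c\,s(rd+m)$ and $C\ell\,s(rd+m)$.*

**II.** *For each $D\ge1$, there is a prior on $\mathbf T^\circ(s,1)$ under which every polynomial estimator of degree at most $D$ has Bayes risk at least $c\,sd\sqrt m/(D+1)^5$.*

**III.** *Under Hypothesis H, for each $\varepsilon>0$, every polynomial-time estimator has worst-case risk at least $c\,s(d\sqrt m)^{1-\varepsilon}$ over $\mathbf T^\circ(s,1)$ for all large $d$.*

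For fixed $r$, Theorem 4.1 matches II and III. When $m\le d$, an unknown transform costs at most a logarithm statistically, and a factor of about $\sqrt m$ in polynomial time.

*Remark 4.3 (Soft sparsity).* Suppose that, in some unknown orthogonal transform, $L^*$ has tubal rank at most $r$ and $\|L^*\|_{\ell_p(S_q)}^p\le\varrho$, with $p,q\in(0,1]$. Keeping its $s$ largest slices leaves squared error at most $\varrho^{2/p}s^{1-2/p}$. Put $\Lambda^2=r^7\ell^4(d\sqrt m+m)\sigma^2/n$. If $\varrho\ge\Lambda^p$, Theorem 4.1 with $s=\lceil\varrho\Lambda^{-p}\rceil$ gives risk at most $C\varrho\Lambda^{2-p}$.

### 4.3. Noisy Tensor Completion

**Theorem 4.4.** *Suppose the entries of $L^*$ are bounded in absolute value by a known $a$. Each entry is observed independently with probability $n/N$, with $\mathcal N(0,\sigma^2)$ noise, where $n\ge\ell^2d\sqrt m$. There is an estimator computable in time $(dm)^{O(r)}$ such that, for every $\kappa\ge1$,*
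$$\Big(\frac{\mathbb E\|\hat L-L^*\|_F^2}{N}\Big)^{1/2}\le\frac{\operatorname{dist}(L^*,\mathbf T^\circ_\kappa(s,r))}{\sqrt N}+C\kappa\,r^{7/2}\ell^2\sqrt{\frac{(a^2+\sigma^2)\,s(d\sqrt m+m)}{n}} .$$

## 5. Optimization with Recentered Norms

This section addresses **RQ3**.

**Challenges.** Lemma 3.2 makes the residual small in the recentered norm. The norm must also reject noise, however $\mathcal H$ is placed relative to the low-rank matrices. This is our main technical result.

Call a random tensor *$B$-regular*, for $B\ge1$, if its entries are independent, have mean zero and variance at most one, and are bounded by $B$ in absolute value. Put
$$\gamma=d\sqrt m+m+B^2 .$$

**Theorem 5.1** (Uniform Noise Certificate). *For every fixed subspace $\mathcal H$ of dimension at most $m$ and every $B$-regular $Z$,*
$$\mathbb E\|Z\|_{\mathcal H}^*\le C_0\,t^{7/2}\ell^{3/2}\sqrt\gamma ,$$
*where $C_0\ge1$ is an absolute constant.*

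**Proximal Formulation.** Let $J=\lceil\log_2\log_2(4N)\rceil$. We split the data into independent unbiased observations $Y_0,\dots,Y_J$ with noise scale $\tau$. Appendix C.5 gives the splitting and the values of $\tau$ and $B$.

**Algorithm 1.** Set $X_0=Y_0$ and $\lambda=2C_0t^{7/2}\ell^{3/2}\tau\sqrt\gamma$. For $j=1,\dots,J$:

1. Let $H$ be a best approximation of $X_{j-1}$ of mode-3 rank at most $s$. Let $\mathcal H$ be its slice span.
2. Set
$$X_j=H+\arg\min_\Delta\Big\{\tfrac12\|Y_j-H-\Delta\|_F^2+\lambda\|\Delta\|_{\mathcal H}\Big\}.$$

Return $\hat L=X_J$.

Up to constants, each round replaces the error by its geometric mean with $\kappa\lambda\sqrt s$.

**Complexity.** Step 1 is an SVD and Step 2 is a semidefinite program. In finite precision, replace $H$ by a nearby rational tensor of the same rank and compute $\Pi$ exactly. A mixture of an atom with the uniform law on the two spheres, the latter with weight $N^{-t}/(2\,t!^2)$, is strictly feasible uniformly in $\mathcal H$. The ellipsoid method therefore takes time polynomial in $(dm)^r$ and the input bit length. Errors of size $\lambda$ in either step change only the constants in Proposition C.4.

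## 6. Conclusion

For bounded tubal rank, dual spectral sparsity can be exploited in polynomial time without knowing the transform and without further assumptions on the tensor. The resulting rate matches the computational lower bounds.

**Limitations and Open Questions.**

(**i**) The running time is polynomial only for fixed $r$, and quasi-polynomial for polylogarithmic $r$. We do not settle growing rank, or the full $\ell_p(S_q)$ ball. The factor $r^7$ in the risk is not optimized.

(**ii**) Theorem 4.2-II concerns a restricted class of estimators, and III is conditional.

(**iii**) The estimator returns a tensor and no transform. Its semidefinite programs are too large for practical use.

# Appendix

## A. Comparison with Prior Work

**Learned Transforms.** Kong et al. (2021) and Newman and Keegan (2024) optimize over transforms. The latter prove invariance and convergence results, but not a uniform bound on statistical risk.

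**Efficient Tensor Estimation.** Zhang and Xia (2018) and Kumar et al. (2025) obtain Tucker rates under signal-strength or spectral-gap conditions. For fixed $r$, the core term in those rates exceeds our rate once $\min(s,d)^2\gg d\sqrt m$.

The closest method is the sum-of-squares nuclear norm of Barak and Moitra (2016). Applied here at unit noise, it gives risk of order $\|L^*\|_F\sqrt{sr\,d\sqrt m}$ up to logarithms, which is unbounded on the class. Lemma C.2(a) is a version of their spectral certificate, also found in Hopkins et al. (2015). The analysis of one proximal step is standard (Koltchinskii et al., 2011).

**Minors and Ill-Conditioning.** De Lathauwer (2006) and Johnston et al. (2023) use minors to find low-rank matrices in generic subspaces. Kelner et al. (2023) handle an analogous cancellation in sparse regression by enlarging the dictionary.

Our new steps are the recentered norm and Lemma C.1, which holds for every subspace. That lemma uses an Efron–Stein type expansion and a second-moment calculation resembling quantum decoupling (Hayden et al., 2008).

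## B. Additional Preliminaries and Lemmas

Write $f\preceq g$ if $g-f$ is a sum of squares. Such inequalities between sums of squares can be multiplied. Lagrange's identity gives, for vectors and matrices of polynomials,
$$\langle x,y\rangle^2\preceq\|x\|^2\|y\|^2,\qquad\|XY\|_F^2\preceq\|X\|_F^2\|Y\|_F^2 .\tag{1}$$

Allow both $\tilde{\mathbb E}$ and the coefficients of $f$ to be random. Define
$$|f|=(\mathbb E\tilde{\mathbb E}f^2)^{1/2}\quad(\deg f\le2t),\qquad[f]=(\mathbb E\tilde{\mathbb E}f^{2t})^{1/2t}\quad(\deg f\le2).$$
The map $f\mapsto\tilde{\mathbb E}f^{2t}$ is convex, because its second derivative in direction $g$ is a positive multiple of $\tilde{\mathbb E}f^{2t-2}g^2$. Hence both quantities are seminorms.

Hurwitz (1891) proved that $\prod_{a\le t}x_a^2\preceq t^{-1}\sum_{a\le t}x_a^{2t}$. Substituting and rescaling gives
$$|f_1\cdots f_t|\le[f_1]\cdots[f_t].\tag{2}$$

**Lemma B.1** (Chen et al., 2012, Theorem A.1, after symmetrization and dilation). *For independent mean-zero $n_1\times n_2$ matrices $X_i$ and $q\ge2$, the $L^q$ norm of $\|\sum_iX_i\|$ is at most*
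$$C\big(q+\log(n_1+n_2)\big)\Big(\big\|\textstyle\sum_i\mathbb EX_iX_i^\top\big\|^{1/2}+\big\|\sum_i\mathbb EX_i^\top X_i\big\|^{1/2}+\big\|\max_i\|X_i\|\big\|_{L^q}\Big).$$

**Lemma B.2** (Talagrand, 1995). *If $Z$ has independent coordinates in $[-B,B]$ and $\mathcal C$ is closed and convex, then*
$$\mathbb P(Z\in\mathcal C)\;\mathbb E\exp\big(\operatorname{dist}(Z,\mathcal C)^2/(16B^2)\big)\le1 .$$

## C. Proofs of the Upper Bounds

### C.1. Sketch of the Argument

The projector $\Pi$ can be discontinuous in $\mathcal H$, so we avoid analyzing it. We construct another operator that annihilates $\mathcal W$, by averaging projectors over random sketches. It equals a large multiple of the identity plus terms that have small dimension in every leg they touch.

Pairing it with the noise and with $\operatorname{Alt}(R)$ bounds the $t$-th power of $\langle Z,R\otimes v\rangle$ by lower powers. This forces the correlation to be small.

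### C.2. An Annihilator of $\mathcal W$

**Lemma C.1.** *Let $\dim\mathcal H\le m$ and $b=\lceil6t\sqrt m\rceil$, and suppose $t(b+1)\le d$. There is a symmetric operator*
$$G=\sum_{F\subseteq\Omega}G_F\otimes I_{\Omega\setminus F},$$
*with $G_F$ acting on the legs $F$, such that $\|G\|\le1$, $G\mathcal W=0$, and:*

*(a) the scalar $G_\emptyset$ lies in $[1/2,1]$;*

*(b) for every partition $F=F_1\sqcup F_2$ and every unit vector $y$ on the legs $F_2$,*
$$\|G_F(I_{F_1}\otimes y)\|_F^2\le4^{|F|}b^{|F_1|}.$$

*Proof.* **Step 1: Construction.** For each leg $e$, let $P_e$ be an independent $b\times d$ matrix with independent $\mathcal N(0,1/b)$ entries. Put $S=\bigotimes_eP_e$, so that $\mathbb ES^\top S=I$. Let $Q$ be the orthogonal projector onto $(S\mathcal W)^\perp$, and set
$$G=\mathbb E[S^\top QS].$$
Then $0\le G\le I$ and $G\mathcal W=0$.

Let $\mathsf T_e(X)=d^{-1}\operatorname{tr}_e(X)\otimes I_e$, where $\operatorname{tr}_e$ is the partial trace. These maps are commuting orthogonal projections for the Frobenius inner product, and they contract the operator norm. Define
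$$G_F\otimes I=\prod_{e\in F}(1-\mathsf T_e)\prod_{e\notin F}\mathsf T_e\,(G).$$
These terms sum to $G$.

**Step 2: The identity component.** Each $S\mathcal H_{a,c}$ has dimension at most $mb^{2t-2}$. Thus $\operatorname{rank}(I-Q)\le t^2mb^{2t-2}$. Also $\mathbb E\|P_eP_e^\top\|_F^2=d(d+b+1)/b$. By Cauchy–Schwarz,
$$1-G_\emptyset=d^{-2t}\,\mathbb E\operatorname{tr}\big((I-Q)SS^\top\big)\le\frac{t\sqrt m}{b}\Big(1+\frac{b+1}{d}\Big)^t\le\frac{\exp(1)}6<\frac12 .$$

**Step 3: The other components.** For a traceless $d\times d$ matrix $V$,
$$\mathbb E\|P_eVP_e^\top\|_F^2=\|V\|_F^2+b^{-1}\operatorname{tr}(V^2)\le2\|V\|_F^2 .\tag{3}$$

Write $S=S_1\otimes S_2$, where $S_1$ acts on the legs $F_1$. Start from $\mathbb E[(I\otimes S_2)^\top Q(I\otimes S_2)\mid S_1]$, which has norm at most one. Apply $1-\mathsf T_e$ for $e\in F_2$, and take normalized partial traces over the legs outside $F$. This gives an operator $X$ on $(\mathbb R^b)^{\otimes F_1}\otimes(\mathbb R^d)^{\otimes F_2}$, depending on $S_1$, with $\|X\|\le2^{|F_2|}$ and
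$$G_F=\prod_{e\in F_1}(1-\mathsf T_e)\;\mathbb E\big[(S_1\otimes I)^\top X(S_1\otimes I)\big].$$

Let $V=G_F(I\otimes y)$. It is traceless in each leg of $F_1$, so
$$\|V\|_F^2=\mathbb E\big\langle(S_1\otimes I)VS_1^\top,\;X(I\otimes y)\big\rangle .$$
Apply (3) one leg at a time, noting that sketching one leg preserves tracelessness in the others. The first argument then has root mean square norm at most $2^{|F_1|/2}\|V\|_F$. The second has $b^{|F_1|}$ columns, each of norm at most $2^{|F_2|}$. Cauchy–Schwarz proves (b). ∎

### C.3. Technical Lemmas for the Noise

Let $Z_1,\dots,Z_t$ be tensors, with $d^2\times m$ unfoldings $\mathbf Z_a$. For $F\subseteq\Omega$, let
$$T=\{a\in[t]:a\in F\text{ or }a'\in F\}.$$
Extend $G_F$ by the identity to an operator $\bar G_F$ on both legs of every $a\in T$. Define
$$\xi_F=\Big\|\bar G_F\bigotimes_{a\in T}\mathbf Z_a\Big\|,\qquad\text{so that }\xi_\emptyset\le1 .$$

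For a tensor $Z$, let $K_i$ be the symmetric $dm\times dm$ matrix with entries $(K_i)_{(j,k),(j',k')}=Z_{ijk'}Z_{ij'k}$. Put $\beta(Z)=\|\sum_iK_i\|^{1/2}$. Then
$$\|Z(v)y\|^2=(y\otimes v)^\top\Big(\sum_iK_i\Big)(y\otimes v)\preceq\beta(Z)^2\|y\|^2\|v\|^2 .\tag{4}$$

**Lemma C.2.** *In the setting of Lemma C.1, let $Z_1,\dots,Z_t$ be independent and $B$-regular. Then*

*(a)* $\|\beta(Z_a)\|_{L^{2t}}\le C(t\ell)^{3/2}\sqrt\gamma$;

*(b)* $\|\xi_F\|_{L^{2t}}\le(Ct^{3/2}\ell\sqrt\gamma)^{|T|}$.

*Proof.* (a) Let $A_i\in\mathbb R^{d\times m}$ be the $i$-th horizontal slice of $Z_a$. The matrices $K_i$ are independent, and
$$\|\mathbb EK_i\|\le1,\qquad\|K_i\|=\|A_i\|^2,\qquad K_i^2=A_iA_i^\top\otimes A_i^\top A_i .$$
Every monomial in an off-diagonal entry of $K_i^2$ contains some noise entry exactly once. So $\mathbb EK_i^2$ is diagonal, and its entries are at most $dm+B^2$.

Lemma B.1, applied to the block-diagonal matrix with blocks $A_i$, bounds $\max_i\|A_i\|$ in $L^{2t}$ by $Ct\ell\sqrt\gamma$. Applying it again to $\sum_i(K_i-\mathbb EK_i)$ gives
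$$\|\beta^2\|_{L^t}\le d+Ct\ell\Big(\sqrt{d(dm+B^2)}+(t\ell)^2\gamma\Big)\le C(t\ell)^3\gamma .$$

(b) Let $X$ be a fixed matrix with column blocks $X_\alpha$, $\alpha\in[d^2]$. Let $X^\flat$ stack these blocks vertically. We have
$$X(\mathbf Z_a\otimes I)=\sum_{\alpha,k}(\mathbf Z_a)_{\alpha k}\,e_k^\top\otimes X_\alpha .$$
The two matrix variances have norms at most $m\|X\|^2$ and $\|X^\flat\|^2$. Each summand has norm at most $B\|X\|$. For matrices of size $(dm)^{O(t)}$, Lemma B.1 therefore bounds the $L^{2t}$ norm of $\|X(\mathbf Z_a\otimes I)\|$ by
$$Ct\ell\big((\sqrt m+B)\|X\|+\|X^\flat\|\big).$$

Apply this to each $a\in T$ in turn, conditionally on the remaining tensors. Restacking one index commutes with multiplication in the other indices. Hence
$$\|\xi_F\|_{L^{2t}}\le(Ct\ell)^{|T|}\sum_{A\subseteq T}(\sqrt m+B)^{|A|}\sup_{\|y\|=1}\|\bar G_F(I\otimes y)\|_F ,$$
where $y$ occupies both legs of each $a\in A$.

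Now use Lemma C.1(b), expanding $y$ in a basis of its legs outside $F$. Each $a\in T\setminus A$ contributes $b^2$ to the squared norm if both its legs are in $F$, and $bd$ otherwise. Since $b\le d$, the supremum is at most $4^{|T|}(bd)^{|T\setminus A|/2}$. Sum over $A$ and use $bd\le7t\gamma$. ∎

Put
$$W_a=Z_a(v),\qquad\phi_a=\langle W_a,R\rangle,\qquad W=\bigotimes_aW_a,$$
with $W_a$ on legs $a,a'$. Given $(F,\pi)$, let $U$ be the set of $a\notin T$ moved by $\pi$, and let $O$ be the set of $a\notin T$ fixed by $\pi$.

**Lemma C.3.** *For all tensors $Z_1,\dots,Z_t$,*
$$\big\langle(G_F\otimes I)W,R^\pi\big\rangle^2\preceq\xi_F^2\prod_{a\in U}\beta(Z_a)^2\prod_{a\in O}\phi_a^2\cdot\big(\|R\|_F^2\|v\|^2\big)^{t-|O|}.$$

*Proof.* The inner product equals $\langle x,y\rangle\prod_{a\in O}\phi_a$. Here $x=\bar G_F\bigotimes_{a\in T}W_a$, and $y$ is obtained by contracting the factors of $R^\pi$ indexed by $T\cup U$ with the matrices $W_a$, $a\in U$. By definition, $\|x\|^2\preceq\xi_F^2\|v\|^{2|T|}$.

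Following the cycles of $\pi$ shows that $y$ is a tensor product of two kinds of factors:

- one matrix $(RW_{a_1}^\top)\cdots(RW_{a_h}^\top)R$, with $h\ge0$, for each element of $T$;
- one scalar $\operatorname{tr}\big((RW_{a_1}^\top)\cdots(RW_{a_h}^\top)\big)$, with $h\ge2$, for each cycle contained in $U$.

Each $a\in U$ occurs exactly once. Applying (4) to the rows of $R$ gives $\|RW_a^\top\|_F^2\preceq\beta(Z_a)^2\|R\|_F^2\|v\|^2$. Now apply (1) to every factor and to $\langle x,y\rangle$. For the traces this is possible because $h\ge2$. ∎

### C.4. Proof of Theorem 5.1

Put $\phi=\langle Z,R\otimes v\rangle$.

If $t(b+1)>d$, then $d^2\le7t^2d\sqrt m$. By (1), $\|Z\|_{\mathcal H}^*\le\|\mathbf Z\|$, and Lemma B.1 gives $\mathbb E\|\mathbf Z\|\le C\ell(d+\sqrt m+B)\le Ct\ell\sqrt\gamma$. We may therefore assume $t(b+1)\le d$.

For each $Z$, choose measurably an admissible $\tilde{\mathbb E}$ that maximizes $\tilde{\mathbb E}\phi$. Put $\mu=[\phi]$. By (2), $\mathbb E\|Z\|_{\mathcal H}^*\le\mu$.

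**Step 1: Decoupling.** Independently of $Z$, give each entry an independent uniform color in $[t]$. Let $Z_a$ equal $tZ$ on the entries of color $a$, and zero elsewhere.

Given the colors, the tensors $Z_a/t$ are independent and $B$-regular. So, with $\Gamma=Ct^{5/2}\ell^{3/2}\sqrt\gamma$, Lemma C.2 gives
$$\|\beta(Z_a)\|_{L^{2t}}\le\Gamma,\qquad\|\xi_F\|_{L^{2t}}\le\Gamma^{|T|}.\tag{5}$$

Given $Z$, the functional $\tilde{\mathbb E}$ is fixed, and $\phi_a-\phi$ is a linear form in $x=R\otimes v$ with independent mean-zero coefficients. By convexity, subtracting an independent copy cannot decrease its $2t$-th pseudo-moment on average. The resulting coefficients $\zeta_\alpha$ are symmetric and bounded by $tB$. Comparing even monomials with those of a Gaussian linear form gives
$$\mathbb E_\zeta\Big(\sum_\alpha\zeta_\alpha x_\alpha\Big)^{2t}\preceq(tB)^{2t}(2t-1)!!\,\|x\|^{2t}.$$
Hence $[\phi_a-\phi]\le t^{3/2}B\le\Gamma$. Expanding the product and using (2),
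$$\Big|\prod_a\phi_a\Big|\ge2\mu^t-(\mu+\Gamma)^t .\tag{6}$$

**Step 2: Using the constraint.** Since $G=G\Pi$ and $\|G\|\le1$,
$$\langle GW,\operatorname{Alt}R\rangle^2\preceq\prod_a\|Z_a\|_F^2\cdot\|v\|^{2t}\,\|\Pi\operatorname{Alt}R\|^2 .$$
Admissibility and $\|Z_a\|_F^2\le t^2B^2N$ imply $|\langle GW,\operatorname{Alt}R\rangle|\le(tB)^t\le\Gamma^t$.

**Step 3: Isolating the leading term.** Expand
$$\langle GW,\operatorname{Alt}R\rangle=\sum_{F,\pi}\operatorname{sgn}(\pi)\big\langle(G_F\otimes I)W,R^\pi\big\rangle .$$
The only term with $|O|=t$ is $G_\emptyset\prod_a\phi_a$.

For $j\ge1$, at most $\binom tj4^jj!\le(4t)^j$ terms have $|O|=t-j$. Each has seminorm at most $\Gamma^j(\mu+\Gamma)^{t-j}$. This follows from Lemma C.3, (2) and (5), after writing $\xi_F$ as a product of $|T|$ equal factors when $T\ne\emptyset$. Therefore
$$\frac12\Big|\prod_a\phi_a\Big|\le\Gamma^t+\sum_{j=1}^t(4t\Gamma)^j(\mu+\Gamma)^{t-j}.\tag{7}$$

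Suppose $\mu>100t\Gamma$. Then $(\mu+\Gamma)^t\le1.02\mu^t$. By (6), the left side of (7) is at least $0.49\mu^t$. The right side is at most $0.05\mu^t$, a contradiction. Hence $\mu\le100t\Gamma$. ∎

### C.5. Proofs of Theorems 4.1 and 4.4

**Proposition C.4.** *Suppose $Y_0,\dots,Y_J$ are independent and $Y_j=L^*+\tau(Z_j+Z_j')$, where $Z_j$ is $B$-regular and $\mathbb E\|Z'_j\|_F^2\le1$. Then Algorithm 1 satisfies*
$$\big(\mathbb E\|\hat L-L^*\|_F^2\big)^{1/2}\le\operatorname{dist}\big(L^*,\mathbf T^\circ_\kappa(s,r)\big)+C\kappa\lambda\sqrt s .$$

*Proof.* Fix $L\in\mathbf T^\circ_\kappa(s,r)$. Put $\delta=\|L-L^*\|_F$ and $\rho=16\kappa\lambda\sqrt s$. Consider round $j$, conditionally on the earlier rounds.

Since $L$ has mode-3 rank at most $s$, we have $\|L-H\|_F\le2\|L-X_{j-1}\|_F$. Lemmas 3.2 and 3.4 give
$$4\lambda\|L-H\|_{\mathcal H}\le\rho\big(\|X_{j-1}-L^*\|_F+\delta\big).$$

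Let $\mathcal C=\{E:\|E\|_{\mathcal H}^*\le\lambda\}$. If $Y_j-L^*\in\mathcal C$, comparing the objective at its minimizer and at $L-H$ gives
$$\|X_j-L^*\|_F^2\le\delta^2+4\lambda\|L-H\|_{\mathcal H}.$$
A proximal map is 1-Lipschitz. So in general $\|X_j-L^*\|_F$ exceeds the square root of this bound by at most $\operatorname{dist}(Y_j-L^*,\mathcal C)$.

By Theorem 5.1 and Markov's inequality, $\mathbb P(\tau Z_j\in\mathcal C)\ge1/2$. Lemma B.2 then bounds the $L^2$ norm of that distance by $4\tau B+\tau\le\rho$.

Thus $e_j=(\mathbb E\|X_j-L^*\|_F^2)^{1/2}$ satisfies
$$e_j\le\sqrt{\delta^2+\rho(e_{j-1}+\delta)}+\rho\le\delta+2\rho+\sqrt{\rho\,(e_{j-1}-\delta)_+}.$$
For $y_j=\max\{1,(e_j-\delta)/\rho\}$, this gives $y_j\le3\sqrt{y_{j-1}}$. Since $y_0\le\sqrt N$, we obtain $y_J\le9y_0^{2^{-J}}\le18$. Take the infimum over $L$. ∎

*Proof of Theorem 4.1.* Let $\bar Y$ be the sample mean, and put $\tau^2=(J+1)\sigma^2/n$. Draw independent standard Gaussian tensors $E_0,\dots,E_J$, with average $\bar E$. The tensors $Y_j=\bar Y+\tau(E_j-\bar E)$ are independent, with mean $L^*$ and independent entries of variance $\tau^2$.

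Truncating the standardized noise at $B=C\sqrt\ell$ gives the decomposition in Proposition C.4. Finally, $\gamma\le C(d\sqrt m+m)$ and $J+1\le C\ell$. ∎

*Proof of Theorem 4.4.* Define $\omega$ by $(1-\omega)^{J+1}=1-n/N$, so that $\omega\ge n/((J+1)N)$. The sampling mask has the law of the union of $J+1$ independent Bernoulli$(\omega)$ masks. Draw those masks conditionally on their union.

As above, split every observed value into $J+1$ independent copies of variance $(J+1)\sigma^2$. Let $Y_j$ equal $\omega^{-1}$ times the $j$-th copy on the $j$-th mask, and zero elsewhere. These tensors are independent and unbiased.

After truncating the Gaussian part, Proposition C.4 applies with
$$\tau^2=\frac{a^2+(J+1)\sigma^2}{\omega}\le\frac{C\ell N(a^2+\sigma^2)}{n},\qquad B^2=\frac{C\ell}{\omega}\le Cd\sqrt m .\qquad∎$$

## D. Proof of Theorem 4.2

Normalize $\sigma^2/n=1$. Put $s'=\lceil s/2\rceil$, $m'=\lceil m/2\rceil$ and $N'=d^2m'$.

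### D.1. The Statistical Rate

Differences of members of $\mathbf T^\circ(s,r)$ lie in a cone that is the image of a cubic map in $k=2s(2rd+m)$ variables. By Zhang and Kileel (2023, Theorem 2.6 and Lemma 2.15), the part of such an image in the unit ball has $\varepsilon$-entropy at most $k\log(1/\varepsilon)+Ck\log(2kN)$. The least-squares error is at most twice the supremum of the noise over that set. Dudley's inequality and Gaussian concentration give risk at most $Ck\ell$.

The class contains a linear space of dimension $srd$, so the minimax risk is at least $srd$.

Next, take $s'$ distinct matrix units $A_k$. Consider $\theta\sum_kA_k\otimes u_k$, where the $u_k$ are the orthonormal columns of
$$\begin{pmatrix}I\\ \Xi/\theta\end{pmatrix}\big(I+\Xi^\top\Xi/\theta^2\big)^{-1/2},\qquad\Xi\in\mathbb R^{(m-s')\times s'} .$$
Subtract the tensor corresponding to $\Xi=0$ and let $\theta\to\infty$. Uniformly over bounded sets of $\Xi$, the experiment converges in total variation to Gaussian estimation of $\Xi$. Enlarging the bounded set shows that the minimax risk is at least $s'(m-s')\ge s(m-1)/4$. The two lower bounds prove I. ∎

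### D.2. Embedding One Spike among Many

Given $X\in\mathbb R^{d\times d\times m'}$ and $\theta>0$, construct $Y$ as follows.

1. Append $m-m'$ standard Gaussian slices.
2. To each of $s'-1$ of the new slices, add $\theta x_ky_k^\top$, with independent uniform unit vectors $x_k,y_k$.
3. Apply independent Haar rotations in all three modes.

Suppose $X$ equals $\theta\,x\otimes y\otimes z$ plus standard noise, with unit vectors $x,y,z$. Then $Y$ is a standard noisy observation of
$$L=\theta\sum_{k\le s'}\Theta_k\in\mathbf T^\circ(s,1).$$
The rank-one tensors $\Theta_k$ are orthonormal and exchangeable, and $\Theta_1$ is the image of the original spike.

For a tensor $f$, let $f^\downarrow$ undo the rotations and keep the first $m'$ slices. Then $\|f^\downarrow\|_F\le\|f\|_F$ and $\langle f,\Theta_1\rangle=\langle f^\downarrow,x\otimes y\otimes z\rangle$.

### D.3. Polynomial Estimators

Take $x,y,z$ to be normalized uniform sign vectors, and set $\theta^2=\sqrt{N'}/(10(D+1)^5)$. The signal $V=\theta\,x\otimes y\otimes z$ has entries $\pm\eta$, where $\eta^2=\theta^2/N'$. Let $\chi$ be the sign of one fixed entry.

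Schramm and Wein (2022, Theorem 2.2) prove that every polynomial $g$ of degree at most $D$ satisfies
$$(\mathbb E\,g(X)\chi)^2\le\Psi\,\mathbb Eg(X)^2,\qquad\Psi=\sum_{|\alpha|\le D}\frac{c_\alpha^2}{\alpha!},$$
where
$$c_\alpha=\mathbb E[\chi V^\alpha]-\sum_{\alpha'\lneq\alpha}\binom\alpha{\alpha'}c_{\alpha'}\,\mathbb EV^{\alpha-\alpha'} .$$

Induction on $j=|\alpha|$ gives $|c_\alpha|\le(j+1)^j\eta^j$, because $1+\sum_{i<j}\binom jij^i\le(j+1)^j$. It also shows that $c_\alpha=0$ unless every index in every mode occurs an even number of times in $\alpha$ together with the fixed entry.

In that case $j=2h+1$. Pairing equal indices in each mode shows that there are at most $j^{3h}N'^h$ such $\alpha$. Hence
$$\Psi\le\eta^2\Big(4+\sum_{h\ge1}\big((D+1)^9\theta^4/N'\big)^h\Big)\le5\eta^2\le\frac1{2s'},$$
using $s'\le m'\le\sqrt{N'}$.

Let $f(Y)$ have degree at most $D$. Given the randomness of the embedding, $f^\downarrow$ has degree at most $D$ in $X$. Exchangeability and Cauchy–Schwarz give
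$$\mathbb E\langle f,L\rangle=s'\theta\,\mathbb E\langle f^\downarrow,x\otimes y\otimes z\rangle\le s'\theta\sqrt{\Psi\,\mathbb E\|f\|_F^2}.$$
Therefore $\mathbb E\|f-L\|_F^2\ge s'\theta^2(1-s'\Psi)\ge s'\theta^2/2$. This proves II. ∎

### D.4. Polynomial-Time Estimators

Let a polynomial-time estimator have worst-case risk $\mathcal R$ on $\mathbf T^\circ(s,1)$. By I, $\mathcal R\ge csm\ge cs^2$.

Take an instance of Hypothesis H. Add and subtract a fresh standard Gaussian tensor, and divide by $\sqrt2$. This gives two instances $X,X'$ with independent noises and squared strength $\theta^2=(d\sqrt m)^{1-\varepsilon}/2$.

Embed $X$ as in D.2 and run the estimator. Let $f$ be the projection of its output onto the ball of radius $\theta\sqrt{s'}$. Declare a spike if $\langle f^\downarrow,X'\rangle\ge\theta^2/4$.

Under the alternative, Bessel's inequality and exchangeability give $\mathbb E\langle f-L,\Theta_1\rangle^2\le\mathcal R/s'$. So $\langle f,\Theta_1\rangle\ge\theta/2$ except with probability $4\mathcal R/(s'\theta^2)$. On that event the statistic has conditional mean at least $\theta^2/2$. Under the null its conditional mean is zero. In both cases its conditional variance is at most $s'\theta^2$.

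By Chebyshev's inequality, the total error probability is at most
$$\frac{4\mathcal R}{s'\theta^2}+\frac{32s'}{\theta^2}\le\frac{C\mathcal R}{s\theta^2}.$$
Hypothesis H forces this to exceed $1/2$ for large $d$. Thus $\mathcal R\ge c\,s(d\sqrt m)^{1-\varepsilon}$, which proves III. ∎
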